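\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,mdframed,geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\hp}{\widehat{\mathbf{p}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\varnothing}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\nov}{\mathsf{nov}}
\newcommand{\CropFlip}{\mathsf{CropFlip}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vb}[1]{\langle #1\rangle}
\newenvironment{Msg}[1]{\begin{mdframed}[linewidth=1pt]\centerline{\textbf{#1}}\smallskip\noindent}{\end{mdframed}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
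\newtheorem{induct}[theorem]{Induction Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Feature Decoupling beyond Independent Noise:\\ Contrastive Learning of Reversible Hidden Markov Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can contrastive learning find good features efficiently when the noise in the data is correlated across coordinates? Can it do so when the latent variables are visible only through long and highly nonlinear patterns? The basic model for both questions is the hidden Markov model, which in general is as hard to learn as parity with noise.

We prove that two standard augmentations, \textbf{cropping and flipping}, remove this obstacle whenever the hidden chain is reversible. A deep network, trained layer by layer on such pairs, recovers the Bayes posterior of the hidden state up to a linear change of coordinates and comes within $\eps$ of the minimum of the spectral contrastive loss over all encoders. The time is polynomial in the length of the input, the size of the alphabet, the inverse of the smallest stationary probability, and $1/\eps$. We assume no rank, separation, observability or mixing condition. It follows that \textbf{reversible hidden Markov models can be learned in total variation in polynomial time from ordinary samples}. Reversibility can be dropped if positive pairs are supplied in both directions of time.
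\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to agree on two augmented views of one input \cite{oord,simclr}. Wen and Li \cite{wenli} explained the role of the augmentation by a principle they called \emph{feature decoupling}: a good augmentation makes the noise in the two views independent, so that agreement can only come from the signal. They proved that, under sparse coding with complementary random masks, a one-layer network then learns the features that labels would have taught it.

Their theorem uses two properties of the data. The coordinates of the noise are independent, which is why a random mask decouples them. Each active feature can also be read off from one inner product. Natural signals need not have either property. Nearby coordinates share texture, so two interleaved masks see much the same noise, and the relevant latent variable may become visible only after a long stretch of the input has been parsed.

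The simplest model with both difficulties is the hidden Markov model (HMM). General theory shows that the \emph{minimizer} of a contrastive loss is a good representation in latent variable models \cite{tosh,haochen,johnson}, but it gives no method for finding the minimizer. For HMMs the gap is serious, because they can encode parity with noise \cite{mosselroch}. We therefore ask:

\begin{Msg}{Fundamental Questions}
1. Which augmentation decouples noise with unknown correlations of unbounded range?\\
2. Is decoupling \emph{by itself} enough to learn the optimal features efficiently, with no assumption on how the latent variables appear in the input?
\end{Msg}

\subsection{Our Contributions}

We cut an input at its midpoint and flip the left half. If the hidden chain is reversible, the two halves are independent and identically distributed given the hidden state at the cut. We call this augmentation $\CropFlip$.

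\paragraph{Theoretical results.} Consider any reversible HMM whose stationary probabilities are at least $1/K$. In time polynomial in $K$, the length, the alphabet size and $1/\eps$, we obtain the following.
\begin{enumerate}
\item \textbf{Contrastive learning finds the optimal features.} The learned encoder is $\eps$-close to a rotation of the rescaled posterior of the hidden state. Its loss is within $\eps$ of the global minimum (Theorem~\ref{thm:main}).
\item \textbf{These features are as good as supervised ones.} For every label of the hidden state, a linear predictor on the features comes within $\eps$ of the Bayes risk. The number of labels it needs does not depend on the input length (Corollary~\ref{cor:down}).
\item \textbf{The distribution itself is learned}, in total variation, from unlabeled sequences of the same length (Theorem~\ref{thm:density}).
\end{enumerate}
To our knowledge, the last item is the first polynomial-time algorithm for this class. Theorem~\ref{thm:general} extends it to non-reversible HMMs, noisy parity included, when decoupled pairs are provided. The proofs rest on the following principle.

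\begin{Msg}{Self-Certification}
Decoupled pairs measure how much any given function of the input depends on the hidden state. With this measurement, a model can be certified using only tests built from the model itself. A failed test reveals a new latent direction, and this can happen only a few times.
\end{Msg}

Our learner uses eigendecompositions and convex programs. We make no claim about stochastic gradient descent on a standard architecture, so our results complement those of \cite{wenli} and do not contain them.

\subsection{Related Work}

\paragraph{Theory of contrastive learning.} Positive pairs that are i.i.d.\ given a latent class were introduced in \cite{arora}. The works \cite{tosh,haochen,johnson} describe the optimal representation and its downstream error, assuming that the loss can be minimized. Guarantees that include the optimization are available for linear encoders \cite{ji} and for shallow networks on sparse coding data \cite{wenli,liao}.

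\paragraph{Learning hidden Markov models.} Spectral algorithms \cite{mosselroch,hkz} have cost polynomial in the inverse of certain singular values. Their overcomplete versions need generic or well-conditioned parameters \cite{huang,overcomplete}. Without such conditions, short windows give average prediction error $\eps$ at a cost exponential in $1/\eps$ \cite{shortmemory}. Kakade, Krishnamurthy, Mahajan and Zhang \cite{kkmz} let the learner \emph{query} continuations of prefixes of its choice, and Liu and Moitra \cite{liumoitra} proved that such queries make every HMM learnable. We use no queries. We also do not recover parameters, which can take exponentially many samples even if the hidden state never moves \cite{rss}.

\paragraph{Sources of the techniques.} The positivity behind $\CropFlip$ is known as reflection positivity \cite{os}, and a related variational principle is used in molecular kinetics \cite{noe}. Li and Liu \cite{liliu} and Diakonikolas and Kane \cite{dk} use positive semidefinite moment matrices to grow a subspace one tensor factor at a time, for Gaussian and other mixtures. Describing states by tests, and adding tests when the model fails, goes back to \cite{angluin,psr}. We count the added tests by the elliptical potential argument \cite{abbasi}. Liu and Moitra \cite{liumoitra} control the growth of errors by projecting in a divergence that the true dynamics contracts, and they evaluate it by queries. Our Stage II has the same purpose, but must learn the contracted metric from data. That construction and the self-certification argument of Stage III are the new steps.

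\section{Problem Setup}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. A word $y$ over $[q]=\{1,\dots,q\}$ has length $|y|$ and flip (reversal) $\bar y$. The empty word is $\emp$. Block diagonal matrices are written with $\bigoplus$. Running time counts real arithmetic operations, with symmetric eigendecomposition as a polynomial-time primitive.

\subsection{Data Distribution}

\begin{definition}[reversible HMM]\label{def:model}
Let $(h_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $[k]$ with transition matrix $T$ and stationary law $w$. Given the chain, the symbols $x_t\in[q]$ are independent, and $x_t=v$ with probability $D_v(h_t)$. We assume
\[
w_hT(h,h')=w_{h'}T(h',h)\qquad\text{and}\qquad w_h\ge 1/K\qquad\text{for all }h,h'\in[k].
\]
A sample is a window $(x_{-n},\dots,x_n)$. The learner knows $n,q,k,K$.\footnote{We have $k\le K$, and we take $K\ge4$ and $q\ge2$. An upper bound on $k$ suffices, since splitting a state into identical copies changes $K$ only polynomially.}
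\end{definition}

For $x\in[q]^s$, let $P_h(x)=\Pr[x_1\cdots x_s=x\mid h_0=h]$ and $P(x)=\sum_hw_hP_h(x)$. The \textbf{likelihood vector} and the \textbf{optimal feature} are
\[
\p(x)=\big(\sqrt{w_h}\,P_h(x)\big)_{h\in[k]},\qquad
f^\star(x)=\frac{\p(x)}{P(x)}=\Big(\frac{\Pr[h_0=h\mid x_1\cdots x_s=x]}{\sqrt{w_h}}\Big)_{h\in[k]} .
\]

\paragraph{Why reversible HMMs.} The chain may be reducible. For instance, $h_t=(z,u_t)$ may consist of a fixed class $z$ and a texture $u_t$ that follows any reversible dynamics depending on $z$. The texture is then dense noise whose correlations have arbitrary range.

\paragraph{Why short windows do not suffice.} Let $h=(i,a,b)\in\{0,\dots,r\}\times\{\pm1\}^2$. The position $i$ performs a simple random walk, staying put instead of leaving the interval. Each step draws a fresh sign $a'$, and multiplies $b$ by $aa'$ if the traversed edge lies in a secret set. The symbol shows $(i,a)$, and also shows $b$ when $i=0$. The transition matrix is symmetric, so $K=4(r+1)$. The states $(r,a,\pm1)$ give the same law to the next $r-1$ symbols. Yet once the walk reaches $0$, the initial $b$ is determined by a secret parity of the window. A method that tabulates all words long enough to separate these states has exponential cost.

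\subsection{Learner Network and Contrastive Learning Algorithm}\label{sec:alg}

\begin{definition}[$\CropFlip$ and the contrastive loss]
The positive pair of a window is
\[
x^+=(x_1,x_2,\dots,x_n),\qquad x^{++}=(x_{-1},x_{-2},\dots,x_{-n}).
\]
Let $x^-$ be an independent copy of $x^+$. The spectral contrastive loss \cite{haochen} of an encoder $g$ is
\[
\mathcal L(g)=-2\,\E\vb{g(x^+),g(x^{++})}+\E\vb{g(x^+),g(x^-)}^2 .
\]
\end{definition}

For a target accuracy $\eps\in(0,1)$, the algorithm uses the parameters
\begin{equation}\label{eq:params}
\gamma=\frac1{68nq^2K},\qquad L=\frac K\gamma+4,\qquad \eps_0=\frac{\eps}{1000nq^2K^2},\qquad \lambda=\frac{\eps_0^2}{L^{10}} .
\end{equation}

\begin{definition}[tests and novelty]
A \emph{test} of length $t\le n$ is a function $\psi:[q]^t\to[-1,1]$. On a longer word it reads the first $t$ symbols. Its \emph{extension} by a symbol $v$ and its \emph{restriction} by a word $y$ are
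\[
(v\psi)(x)=\mathbf 1[x_1=v]\,\psi(x_2\cdots x_{t+1}),\qquad \psi_y(x)=\psi(yx).
\]
Write $\|\psi\|_+^2=\E[\psi(x^+)\psi(x^{++})]$. The \emph{novelty} of $\psi$ relative to a list $\Psi=(\psi^1,\dots,\psi^N)$ is
\[
\nov(\psi)=\min_{\theta\in\R^N}\Big\{\|\theta\|^2+\lambda^{-2}\big\|\psi-\textstyle\sum_i\theta_i\psi^i\big\|_+^2\Big\}.
\]
\end{definition}

\paragraph{The network.} Layer $s$ is a map $F_s:[q]^s\to\R^k$, and $F_0(\emp)$ is a fixed unit vector. We abbreviate $F(x)=F_{|x|}(x)$. A \emph{candidate} for layer $s$ is a gated linear recurrence on words of length at most $s$:
\begin{equation}\label{eq:net}
\Pi(\emp)=I,\qquad \Pi(yv)=\Pi(y)\,\hA_v(y),\qquad \hp(x)=\Pi(x)\,\hp(\emp).
\end{equation}
The $k\times k$ gates $\hA_v(y)$ are computed from the outputs of lower layers on flipped subwords of $y$.

\paragraph{Training algorithm.} We train the layers $s=1,\dots,n$ in order. For each layer, the list $\Psi$ starts with the single test $\psi^1\equiv1$ of length zero. We then repeat the following round, with fresh samples in every stage.
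\begin{itemize}
\item \textbf{Stage I (embed).} Let $\Psi^+(x)$ list the values of the tests $\psi^i$, followed by those of the tests $v\psi^i$ for $v=1,\dots,q$. Find $Z=[\hM,\hM_1,\dots,\hM_q]\in\R^{k\times(q+1)N}$ minimizing the empirical objective
\begin{equation}\label{eq:lin}
-2\,\widehat\E\vb{Z\Psi^+(x^+),Z\Psi^+(x^{++})}+\|Z^\top Z\|_F^2 .
\end{equation}
This is an uncentered form of the linear contrastive loss of \cite{ji}. Let $\hp(\emp)$ be the first column of $\hM$.
\item \textbf{Stage II (stabilize).} Solve the convex program of Appendix~\ref{app:two}. It yields gates with $\hA_v(y)\hM\approx\hM_v$ whose products stay bounded, and a distribution $\mu_j$ on $[q]^j$ for each $j<s$.
\item \textbf{Stage III (audit).} For $1\le t\le s$ and $x\in[q]^t$, let
\[
\Phi^t(x)=\big(\hp(x),\ e_{x_1}\otimes\hp(x_2\cdots x_t)\big)\in\R^{(q+1)k},\qquad \chi^t(x)=\Phi^t(x)/\|\Phi^t(x)\|,
\]
where $e_v$ is a basis vector of $\R^q$ and $0/0=0$. The \emph{audit tests} are the coordinates of the $\chi^t$ and their restrictions by one symbol. For each audit test $\psi$ and each $j$ smaller than its length, draw polynomially many $y\sim\mu_j$ and estimate $\nov(\psi_{yv})$ for every $v$. If some estimate exceeds $3/2$, append that one test to $\Psi$ and start a new round. Otherwise set $F_s=\hp$ on $[q]^s$.
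\end{itemize}
Finally, take $\hp(\emp)$ from the last round and put $\widehat P(x)=\vb{\hp(\emp),F_n(x)}$. The encoder $f(x)$ is the projection of $F_n(x)/\widehat P(x)$ onto the ball of radius $\sqrt K$, or $0$ if $\widehat P(x)\le0$.

\section{Main Results}

\subsection{Learning Without Decoupled Pairs}

We first recall the obstruction of \cite{mosselroch}, in stationary form. An HMM can emit $r$ random bits together with a clock, keep the parity of a secret subset of them, emit that parity with noise, and start again. It has $k,q,K=O(r)$. Its windows can be assembled from noisy parity examples, and an accurate estimate of their law predicts the parity. So Theorem~\ref{thm:density} below cannot hold for all HMMs unless parity with noise is easy.

The problem stays hard if a fair coin decides whether the chain runs forward or backward, although the law of the data is then invariant under flips. In that model the two halves are not identically distributed given the hidden state, so $\CropFlip$ does not produce the pairs we need.

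\subsection{Contrastive Learning With Cropping and Flipping}

Each statement below holds with probability at least $1-\beta$, at the cost of a factor $\poly(\log(1/\beta))$ in time and samples.

\begin{theorem}[optimal features]\label{thm:main}
For every HMM in Definition~\ref{def:model}, the algorithm uses $\poly(n,q,K,1/\eps)$ time and samples. Its encoder $f:[q]^n\to\R^k$ can be evaluated in polynomial time, and for some orthogonal matrix $U$,
\[
\E\|f(x^+)-Uf^\star(x^+)\|^2\le\eps,\qquad \mathcal L(f)\le\inf_g\mathcal L(g)+\eps .
\]
The infimum is over all encoders of all dimensions.
\end{theorem}

\begin{corollary}[downstream task performance]\label{cor:down}
Let $Y$ be any label that is independent of the window given $h_0$. Train $f$ to a suitable inverse polynomial accuracy.
\begin{enumerate}
\item If $|Y|\le1$, then $\poly(K,1/\eps)$ labels give $\theta$ with $\E(\vb{\theta,f(x^+)}-\E[Y\mid x^+])^2\le\eps$.
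\item If $Y$ takes $C$ values, then $\poly(q,C,K,1/\eps)$ labels give a linear classifier on $f(x^+)\otimes e_{x_0}\otimes f(x^{++})$ whose error is within $\eps$ of the Bayes error for the \emph{whole} window.
\end{enumerate}
Both predictors are computed in polynomial time.
\end{corollary}

\begin{theorem}[learning reversible HMMs]\label{thm:density}
Given independent sequences $x_1\cdots x_\ell$ from any HMM in Definition~\ref{def:model}, one can compute in time $\poly(\ell,q,K,1/\eps)$ a distribution on $[q]^\ell$ within total variation $\eps$ of their law. It can be sampled and evaluated in polynomial time.
\end{theorem}

For a general stationary HMM, a \emph{forward pair} is obtained by drawing $h_0\sim w$ and then two conditionally independent copies of $x_1\cdots x_n$. A \emph{backward pair} is defined likewise with $x_{-1}\cdots x_{-n}$. The state is neither chosen nor observed.

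\begin{theorem}[decoupled pairs suffice]\label{thm:general}
For every stationary HMM with $w_h\ge1/K$, reversible or not, the law of $x_1\cdots x_n$ can be learned to total variation $\eps$ from forward and backward pairs in time $\poly(n,q,K,1/\eps)$.
\end{theorem}

\section{Proof Intuition: The Self-Certification Principle}

\paragraph{What does the flip measure?} Give each test the vector $m(\psi)=\sum_x\psi(x)\p(x)\in\R^k$, which records its mean under each hidden state. Under $\CropFlip$,
\[
\E[\psi(x^+)\psi'(x^{++})]=\vb{m(\psi),m(\psi')} .
\]
Thus a test that depends on the hidden state is correlated with its own mirror image, and we can find the vectors of any given tests up to a common rotation. There are matrices $A_v$ with $\p(vx)=A_v\p(x)$ and $m(v\psi)=A_vm(\psi)$. So we also learn how $A_v$ acts on those vectors.

\paragraph{Why can a model certify itself?} One could use the layer for length $s$ to build tests for length $s+1$. The direct analysis loses a polynomial factor at each length, which is exponential overall. We instead look at the \emph{residual} $\hp(vx)-A_v\hp(x)$. Although $A_v$ is unknown, the residual is a linear function of the known vector $\Phi^t(vx)$. It is therefore small if it is uncorrelated with $\chi^t$, and that holds if the candidate predicts the vectors of the audit tests correctly. The true recursion is a contraction in a weighted $\ell_1$ norm, so small residuals merely add up.

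\paragraph{Why must the recurrence be stabilized?} If the restrictions of an audit test have small novelty, the candidate makes a tiny error at each step of predicting its vector. These errors are then multiplied by the \emph{learned} matrices, which are poorly determined in weak directions and could amplify them exponentially. The true matrices contract a metric that depends on the word read so far. By reversibility, this metric is a linear function of the likelihood vector of a \emph{flipped} word, which a lower layer has already learned. We can therefore search for such a metric by convex programming. The lower layers are used only for stability, so their errors do not enter the accuracy of the new layer.

\section{Conclusion and Discussion}

For reversible hidden Markov data, feature decoupling is enough for efficient feature learning. Cropping gives conditional independence, flipping makes the two views identically distributed, and no conditioning assumption is needed beyond a lower bound on the stationary probabilities.

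Several questions remain. We do not know whether the dependence on $K$ can be replaced by dependence on $k$. Our polynomial has large degree, and our output is not itself an HMM. It would be valuable to know whether gradient descent on a standard deep network can imitate the audit. Finally, a cut through a two-dimensional image has exponentially many boundary states, so that case will need a further idea.

\newpage
\appendix
\begin{center}\LARGE\textsc{Appendix: Complete Proofs}\end{center}

\section{Proof Overview}

We prove the following statement for $s=0,\dots,n$. It is exact for $s=0$, since $\p(\emp)$ is a unit vector.

\begin{induct}\label{ind}
There is an orthogonal matrix $U_s$ with $\sum_{x\in[q]^s}\|F_s(x)-U_s\p(x)\|\le\eps_0$.
\end{induct}

In Appendices~\ref{app:one}--\ref{app:three} we fix $s\ge1$ and assume the hypothesis for all smaller lengths. Stage II uses it to bound the amplification of errors by powers of $L$, which depends on neither $\eps_0$ nor $\lambda$. Stage III then gives error $L^5\sqrt\lambda=\eps_0$ at length $s$.

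The algorithm makes polynomially many estimates, each from fresh samples. We give each of them failure probability $\beta/\poly(n,q,K,1/\eps)$ and work on the event that all succeed.

\section{Some Technical Lemmas}

Let $W=\diag(w)$, regard $D_v$ as a diagonal matrix, and define
\[
A_v=W^{1/2}TD_vW^{-1/2},\qquad A=[A_1,\dots,A_q],\qquad A_y=A_{y_1}\cdots A_{y_{|y|}} .
\]
For $|y|=j$, let $G^\star(y)=\diag\big(\Pr[x_1\cdots x_j=y\mid h_j=h]\big)_{h\in[k]}$. In particular $G^\star(\emp)=I$. For a test of length $t$, let $m(\psi)=\sum_{x\in[q]^t}\psi(x)\p(x)$.

\begin{lemma}[properties of every stationary HMM]\label{lem:any}\
\begin{enumerate}
\item[(a)] $\p(vx)=A_v\p(x)$, and $P(x)=\vb{\p(\emp),\p(x)}\le\|\p(x)\|\le\sqrt K\,P(x)$.
\item[(b)] $\|m(\psi)\|\le1$ and $m(v\psi)=A_vm(\psi)$. If $\psi$ has positive length, then $m(\psi)=\sum_vA_vm(\psi_v)$.
\item[(c)] $\sum_{|y|=j}\|A_yu\|\le\sqrt K\|u\|$ for all $j\ge0$ and $u\in\R^k$.
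\item[(d)] $A^\top G^\star(y)A\preceq\bigoplus_vG^\star(yv)$. In particular $\|A\|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The recursion in (a) is the Markov property. The two inequalities follow from Cauchy--Schwarz and from $\sqrt{w_h}\le\sqrt Kw_h$. For (b), use $\|m(\psi)\|^2=\sum_hw_h(\E_{P_h}\psi)^2$ and the recursion.

For (c), let $|u|_w=\sum_h\sqrt{w_h}|u_h|$. Stationarity and $\sum_vD_v=I$ give $\sum_v|A_vu|_w\le|u|_w$. Iterate, and use $\|u\|/\sqrt K\le|u|_w\le\|u\|$.

For (d), write $u_v=W^{1/2}\varphi_v$. Then $\sum_vA_vu_v=W^{1/2}\varphi$, where $\varphi(h)=\E[\varphi_{x_{j+1}}(h_{j+1})\mid h_j=h]$. The Markov property and Jensen's inequality give
\[
\E\big[\mathbf 1[x_1\cdots x_j=y]\,\varphi(h_j)^2\big]\le\E\big[\mathbf 1[x_1\cdots x_j=y]\,\varphi_{x_{j+1}}(h_{j+1})^2\big].
\]
The two sides are the quadratic forms in (d) at $(u_1,\dots,u_q)$. For $y=\emp$ we get $A^\top A\preceq\bigoplus_vD_v\preceq I$.
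\end{proof}

\begin{lemma}[consequences of reversibility]\label{lem:rev}\
\begin{enumerate}
\item[(a)] $\Pr[x^+=x,\ x^{++}=x']=\vb{\p(x),\p(x')}$. Hence $\E[\psi(x^+)\psi'(x^{++})]=\vb{m(\psi),m(\psi')}$.
\item[(b)] $P(\bar y)=P(y)$.
\item[(c)] $G^\star(yv)=\Lambda_v^\star(\p(\bar y))$ for a linear map $\Lambda^\star_v$ into symmetric matrices with $\|\Lambda^\star_v(u)\|_F\le\sqrt K\|u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $h_0$, the past and the future are independent, and the reversed chain also has transition matrix $T$. This gives (a) and (b). It also shows that the $h$-th entry of $G^\star(yv)$ is $D_v(h)P_h(\bar y)$. Take $\Lambda^\star_v(u)=\diag(D_v(h)u_h/\sqrt{w_h})_h$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses reversibility only through Lemma~\ref{lem:rev}.

\section{Stage I: Embedding the Tests}\label{app:one}

Let $M=[m(\psi^1),\dots,m(\psi^N)]$. Every test in $\Psi$ has length at most $s-1$, so its extensions can be evaluated on both views.

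\begin{lemma}[contrastive embedding]\label{lem:embed}
With $\poly(N,q,k,1/\lambda)$ samples, there is an orthogonal $U$ such that
\[
\|\hM-UM\|\le\lambda/2\qquad\text{and}\qquad\|\hM_v-UA_vM\|\le\lambda/2\quad\text{for all }v .
\]
\end{lemma}

\begin{proof}
Let $Z_\star=[M,A_1M,\dots,A_qM]$ and $\Gamma_\star=Z_\star^\top Z_\star$. By Lemmas~\ref{lem:any}(b) and~\ref{lem:rev}(a), $\Gamma_\star=\E[\Psi^+(x^+)\Psi^+(x^{++})^\top]$. Let $\widehat\Gamma$ be its symmetrized empirical version. Up to a constant, \eqref{eq:lin} equals $\|Z^\top Z-\widehat\Gamma\|_F^2$, so an eigendecomposition minimizes it. Since $Z_\star$ is a competitor, $\Gamma=Z^\top Z$ satisfies $\|\Gamma-\Gamma_\star\|_F\le2\|\widehat\Gamma-\Gamma_\star\|_F$.

Write $\|\cdot\|_*$ for the nuclear norm. We have $\max_U\tr(UZ_\star Z^\top)=\|\Gamma_\star^{1/2}\Gamma^{1/2}\|_*\ge\tr(\Gamma_\star^{1/2}\Gamma^{1/2})$. Therefore
\[
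\min_U\|Z-UZ_\star\|_F^2\le\|\Gamma^{1/2}-\Gamma_\star^{1/2}\|_F^2\le\|\Gamma-\Gamma_\star\|_*\le\sqrt{2k}\,\|\Gamma-\Gamma_\star\|_F .
\]
The middle step is the Powers--St{\o}rmer inequality \cite{ps}, valid for any two positive semidefinite matrices. Hoeffding's inequality makes the right side at most $\lambda^2/4$.
\end{proof}

\paragraph{Coordinates.} Within a round, we replace $\p$, $m$, $A_v$ and $G^\star$ by $U\p$, $Um$, $UA_vU^\top$ and $UG^\star U^\top$. Lemmas~\ref{lem:any} and~\ref{lem:rev} remain true. So does the induction hypothesis for lower layers, with different $U_j$. In these coordinates,
\begin{equation}\label{eq:embed}
\|\hM-M\|\le\frac\lambda2,\quad\|\hM_v-A_vM\|\le\frac\lambda2,\quad\|A_v\hM-\hM_v\|\le\lambda,\quad\|\hp(\emp)-\p(\emp)\|\le\frac\lambda2 .
\end{equation}

\begin{lemma}[few rounds]\label{lem:rounds}
Novelty can be estimated to within $1/4$ from $\poly(N,1/\lambda)$ pairs. Each layer has $O(k\log(k/\lambda))$ rounds.
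\end{lemma}

\begin{proof}
Let $m=m(\psi)$. By Lemma~\ref{lem:rev}(a),
\begin{equation}\label{eq:nov}
\nov(\psi)=\min_\theta\big\{\|\theta\|^2+\lambda^{-2}\|m-M\theta\|^2\big\}=m^\top(MM^\top+\lambda^2I)^{-1}m .
\end{equation}
Comparison with $\theta=0$ shows that the minimum is attained in the ball $\|\theta\|\le1/\lambda$. Estimate the Gram matrix of $[m,M]$ to within $\lambda^4/8$ in operator norm. The estimated objective is still convex, and on this ball its error is at most $1/4$.

An appended test thus has novelty at least $1$. By \eqref{eq:nov}, appending it at least doubles $\det(I+\lambda^{-2}MM^\top)$. The columns of $M$ have norm at most $1$, so $2^{N-1}\le(1+N/\lambda^2)^k$. This gives $N=O(k\log(k/\lambda))$.
\end{proof}

\section{Stage II: Stabilizing the Recurrence}\label{app:two}

\begin{theorem}[stable gates]\label{thm:stable}
In polynomial time we can construct gates $\hA_v(y)$ for $|y|<s$, and efficiently samplable distributions $\mu_j$ for $j<s$, such that:
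\begin{enumerate}
\item[(a)] for every $y$ and $v$, $\|\hA_v(y)\|\le L$ and $\|\hA_v(y)\hM-\hM_v\|\le L\lambda$;
\item[(b)] for every $j<s$ and $\mathcal E\subseteq[q]^j$, $\sum_{y\in\mathcal E}\|\Pi(y)\|\le L\sqrt{\mu_j(\mathcal E)}$.
\end{enumerate}
\end{theorem}

We first find a metric that satisfies an analogue of Lemma~\ref{lem:any}(d) on average. We then repair it so that the inequality holds at every word.

\subsection{The Convex Program}

The unknowns are a matrix $B\in\R^{k\times qk}$ and, for $1\le j\le s$ and $u\in[q]$, two linear maps on $\R^k$. The map $\Lambda_{j,u}$ takes values in symmetric $k\times k$ matrices, and $\Theta_{j,u}$ takes values in $\R^{k\times qk}$. A subscript $v$ on a $k\times qk$ matrix denotes its $v$-th block. The constraints are, for all $j,u,v$ and all $z\in\R^k$,
\begin{gather}
\|B\|\le2,\qquad\|B_v\hM-\hM_v\|\le2\lambda,\label{eq:c1}\\
\|\Lambda_{j,u}(z)\|_F,\ \|\Theta_{j,u}(z)\|_F\le K\|z\|,\qquad\|\Theta_{j,u}(z)_v\hM-\Lambda_{j,u}(z)\hM_v\|_F\le K\lambda\|z\| .\label{eq:c2}
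\end{gather}
Each constraint bounds the operator norm of a matrix that is affine in the unknowns.

Write a nonempty word of length $j$ as $y=y'u$, with last symbol $u$. Define
\[
G_0(\emp)=I,\quad J_0(\emp)=B,\qquad G_0(y)=\Lambda_{j,u}\big(F(\overline{y'})\big),\quad J_0(y)=\Theta_{j,u}\big(F(\overline{y'})\big).
\]
For $|y|<s$, define the matrix $X(y)$ and its \emph{violation} $\nu(y)$ by
\[
X(y)=\begin{pmatrix}G_0(y)&J_0(y)\\J_0(y)^\top&\bigoplus_vG_0(yv)\end{pmatrix},\qquad\nu(y)=\max\{0,-\lambda_{\min}(X(y))\} .
\]
For nonempty $y$ with given $j$ and $u$, the matrix $X(y)$ is a linear function of $\phi(y)=(F(\overline{y'}),F(\bar y))$. By \eqref{eq:c2}, $\|X(y)\|\le2K\|\phi(y)\|$. Hence $\nu(y)$ is a positively homogeneous, $2K$-Lipschitz function of $\phi(y)$. The objective is
\[
\mathcal V=\nu(\emp)+\sum_{j=1}^{s-1}\sum_{u\in[q]}\ \underset{y'\sim P,\ |y'|=j-1}{\E}\ \frac{\nu(y'u)}{\|\phi(y'u)\|},\qquad\text{with }0/0=0 .
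\]
It is convex in the unknowns, and we can sample $y'$ as a prefix of $x^+$.

\begin{lemma}[small total violation]\label{lem:sdp}
In polynomial time we find a feasible point with $\sum_{|y|<s}\nu(y)\le1/(68q)$.
\end{lemma}

\begin{proof}
For $|y|=j$, let $\phi^\star(y)=(U_{j-1}\p(\overline{y'}),U_j\p(\bar y))$ and $\Delta(y)=\|\phi(y)-\phi^\star(y)\|$. The induction hypothesis and Lemmas~\ref{lem:any}(a) and~\ref{lem:rev}(b) give
\begin{equation}\label{eq:phi}
\sum_{1\le|y|<s}\Delta(y)\le\Delta:=2nq\eps_0,\qquad P(y')\le\|\phi^\star(y)\|\le2\sqrt KP(y')\le KP(y').
\end{equation}

Consider the point $B=A$, $\Lambda_{j,u}(z)=\Lambda^\star_u(U_{j-1}^\top z)$, $\Theta_{j,u}(z)=\Lambda_{j,u}(z)A$. By \eqref{eq:embed} and $\sqrt K\le K/2$, it satisfies \eqref{eq:c1}--\eqref{eq:c2} with a factor of two to spare. At this point, replacing $\phi(y)$ by $\phi^\star(y)$ turns $X(y)$ into
\[
\begin{pmatrix}G^\star(y)&G^\star(y)A\\A^\top G^\star(y)&\bigoplus_vG^\star(yv)\end{pmatrix},
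\]
which is positive semidefinite by Lemma~\ref{lem:any}(d). Since $F_0$ is exact, the same argument gives $\nu(\emp)=0$. For nonzero vectors, $\big\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\big\|\le\frac{2\|z-z'\|}{\|z'\|}$. Hence $\nu(y)/\|\phi(y)\|\le4K\Delta(y)/P(y')$ whenever $P(y')>0$, and this point has $\mathcal V\le4K\Delta$.

The feasible set has polynomial dimension and diameter, and contains a ball of inverse polynomial radius. Each sampled term of $\mathcal V$ lies in $[0,2K]$ and is $2$-Lipschitz in the unknowns. Hoeffding's inequality on a net therefore approximates $\mathcal V$ uniformly to within $K\Delta/4$ with polynomially many samples. The ellipsoid method, applied to the empirical objective, returns a feasible point with $\mathcal V\le5K\Delta$.

At that point we use $\|\phi(y)\|\le KP(y')+\Delta(y)$ and $\nu(y)/\|\phi(y)\|\le2K$ to get
\[
\sum_{|y|<s}\nu(y)\le K\mathcal V+2K\Delta\le7K^2\Delta=14nqK^2\eps_0\le\frac1{68q}.\qedhere
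\]
\end{proof}

\subsection{Repairing the Violations}

We pay for each violation with a multiple of the identity, and propagate that payment by starting a fresh copy of the solution at the next symbol.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
All words in this proof have length less than $s$.

\emph{Step 1: local repair.} Let $a(\emp)=1$ and $a(y)=\|F(\overline{y'})\|+q^{-|y|}$ for $y=y'u$. The sum of $a(y)$ over each length is at most $q(\sqrt K+1)+1\le qK$. Put $\delta(y)=\nu(y)+\gamma a(y)>0$. By Lemma~\ref{lem:sdp} and \eqref{eq:params},
\begin{equation}\label{eq:delta}
\sum_y\delta(y)\le\frac1{34q}.
\end{equation}
Define $G_1(y)=G_0(y)+2\delta(y)I$ and $J_1(y)=J_0(y)+2\delta(y)B$. We have $G_0(y)\succeq-\nu(y)I$ and $Ka(y)+4\delta(y)\le L\delta(y)$. With \eqref{eq:c1}--\eqref{eq:c2}, this gives
\begin{equation}\label{eq:local}
\delta(y)I\preceq G_1(y)\preceq L\delta(y)I,\quad\|J_1(y)\|\le L\delta(y),\quad\|J_1(y)_v\hM-G_1(y)\hM_v\|\le L\lambda\delta(y).
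\end{equation}
Since $\|B\|\le2$, the matrix $\left(\begin{smallmatrix}2I&2B\\2B^\top&17I\end{smallmatrix}\right)$ dominates the identity. Add $\delta(y)$ times this matrix to $X(y)$, and use $G_1(yv)\succeq G_0(yv)$. For $|y|\le s-2$ we obtain
\begin{equation}\label{eq:lmi1}
\begin{pmatrix}G_1(y)&J_1(y)\\J_1(y)^\top&\bigoplus_v\big(G_1(yv)+17\delta(y)I\big)\end{pmatrix}\succeq0 .
\end{equation}

\emph{Step 2: restarts.} Write $(c*H)(y)=\sum c(y^1)H(y^2)$, summed over all splittings $y=y^1y^2$, where either part may be empty. Define recursively
\[
c(\emp)=1,\qquad d=c*\delta,\qquad c(yv)=17\,d(y),\qquad G=c*G_1,\qquad J=c*J_1 .
\]
Let $S_c=\sum_yc(y)$ and $S_d=\sum_yd(y)$. By \eqref{eq:delta}, $S_d\le S_c/(34q)$, while $S_c\le1+17qS_d$. Thus $S_c\le2$ and $S_d\le1$.

The bounds \eqref{eq:local} are preserved by nonnegative combinations, so they hold with $(G,J,d)$ in place of $(G_1,J_1,\delta)$. The gates
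\[
\hA_v(y)=G(y)^{-1}J(y)_v
\]
therefore satisfy (a). Since $G_1(\emp)\succeq I$, we also have
\[
G(yv)=\sum_{y=y^1y^2}c(y^1)G_1(y^2v)+c(yv)G_1(\emp)\succeq\sum_{y=y^1y^2}c(y^1)\big(G_1(y^2v)+17\delta(y^2)I\big).
\]
Summing \eqref{eq:lmi1} at $y^2$ with weights $c(y^1)$ shows that $\left(\begin{smallmatrix}G(y)&J(y)\\J(y)^\top&\bigoplus_vG(yv)\end{smallmatrix}\right)\succeq0$ for $|y|\le s-2$. Take the Schur complement of the lower block and multiply on both sides by $G(y)^{-1}$:
\begin{equation}\label{eq:contract}
\sum_v\hA_v(y)\,G(yv)^{-1}\hA_v(y)^\top\preceq G(y)^{-1}.
\end{equation}

\emph{Step 3: the sampler.} Let $\omega(y)=\tr(\Pi(y)G(y)^{-1}\Pi(y)^\top)$. Then $\omega(\emp)\le k$, and \eqref{eq:contract} gives $\sum_v\omega(yv)\le\omega(y)$. To sample from $\mu_j$, append $j$ symbols one at a time. After $y$, choose $v$ with probability proportional to $\omega(yv)$, or uniformly if all these numbers vanish. Induction on $j$ gives $\mu_j(y)\ge\omega(y)/k$. Hence
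\[
\|\Pi(y)\|^2\le\|G(y)\|\,\omega(y)\le Lk\,d(y)\,\mu_j(y).
\]
Cauchy--Schwarz, with $S_d\le1$ and $k\le L$, proves (b).
\end{proof}

Parts (a) and (b), together with $\|\hp(\emp)\|\le2$, imply that for every $t\le s$,
\begin{equation}\label{eq:mass}
\sum_{|x|=t}\|\Pi(x)\|\le qL^2,\qquad\sum_{|x|=t}\|\hp(x)\|\le2qL^2 .
\end{equation}

\section{Stage III: Passing the Audit Implies Accuracy}\label{app:three}

Consider the last round of layer $s$. For an audit test $\psi$ of length $t$ and for $j<t$, let
\[
\mathcal E_{\psi,j}=\{y\in[q]^j:\ \nov(\psi_{yv})>2\text{ for some }v\}.
\]
If the audit had drawn a word from this set, the round would not have been the last. Drawing $\lambda^{-2}$ times a logarithmic number of words therefore ensures
\begin{equation}\label{eq:pass}
\mu_j(\mathcal E_{\psi,j})\le\lambda^2\qquad\text{for all }\psi,j .
\end{equation}
Let $\hm(\psi)=\sum_x\psi(x)\hp(x)$. This quantity appears only in the analysis.

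\begin{lemma}[audit tests are predicted correctly]\label{lem:match}
Every audit test satisfies $\|\hm(\psi)-m(\psi)\|\le L^3\lambda$.
\end{lemma}

\begin{proof}
Let $\psi$ have length $t$, and set $S_j=\sum_{|y|=j}\Pi(y)m(\psi_y)$. Then $S_0=m(\psi)$ and $S_t=\sum_x\psi(x)\Pi(x)\p(\emp)$. By \eqref{eq:embed} and \eqref{eq:mass}, $\|S_t-\hm(\psi)\|\le qL^2\lambda$. By Lemma~\ref{lem:any}(b),
\[
S_{j+1}-S_j=\sum_{|y|=j}\Pi(y)\sum_v\big(\hA_v(y)-A_v\big)m(\psi_{yv}).
\]
Theorem~\ref{thm:stable}(a) and \eqref{eq:embed} give $\|\hA_v(y)-A_v\|\le2L$ and $\|(\hA_v(y)-A_v)M\|\le2L\lambda$.

If $y\notin\mathcal E_{\psi,j}$, then \eqref{eq:nov} gives $m(\psi_{yv})=M\theta+\lambda z$ with $\|\theta\|,\|z\|\le\sqrt2$. Each term of the inner sum then has norm at most $6L\lambda$. If $y\in\mathcal E_{\psi,j}$, each term has norm at most $2L$. By Theorem~\ref{thm:stable}(b) and \eqref{eq:pass},
\[
\|S_{j+1}-S_j\|\le L\cdot6qL\lambda+L\lambda\cdot2qL=8qL^2\lambda .
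\]
The total error is at most $9nqL^2\lambda\le L^3\lambda$.
\end{proof}

\begin{lemma}[self-certification]\label{lem:resid}
For $1\le t\le s$, the residual $r_t(x)=\hp(x)-A_{x_1}\hp(x_2\cdots x_t)$ satisfies $\sum_{|x|=t}\|r_t(x)\|\le\sqrt{L^7\lambda}$.
\end{lemma}

\begin{proof}
We have $r_t(x)=Q\Phi^t(x)$ with $Q=[I,-A]$. The $(q+1)k$ columns $Q_i$ have norm at most $1$. Let $\psi$ be a coordinate of $\chi^t$. Since $m(\psi)=\sum_vA_vm(\psi_v)$,
\[
\sum_x\psi(x)r_t(x)=\hm(\psi)-\sum_vA_v\hm(\psi_v)=(\hm-m)(\psi)-\sum_vA_v(\hm-m)(\psi_v).
\]
Both $\psi$ and the $\psi_v$ are audit tests, so this vector has norm at most $(q+1)L^3\lambda$. Consequently
\[
\sum_x\frac{\|r_t(x)\|^2}{\|\Phi^t(x)\|}=\sum_x\vb{r_t(x),Q\chi^t(x)}=\sum_i\Big\langle\sum_x\chi^t(x)_i\,r_t(x),\,Q_i\Big\rangle\le k(q+1)^2L^3\lambda\le L^4\lambda .
\]
Here we omit words with $\Phi^t(x)=0$, whose residual vanishes. By \eqref{eq:mass}, $\sum_x\|\Phi^t(x)\|\le2q(q+1)L^2\le L^3$. Cauchy--Schwarz finishes the proof.
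\end{proof}

\begin{proof}[Proof of Induction Hypothesis~\ref{ind}]
For $|x|=s$, unrolling the definition of the residuals gives
\[
\hp(x)-\p(x)=\sum_{j=0}^{s-1}A_{x_1\cdots x_j}\,r_{s-j}(x_{j+1}\cdots x_s)+A_x\big(\hp(\emp)-\p(\emp)\big).
\]
Only the true matrices multiply the residuals. Lemmas~\ref{lem:any}(c) and~\ref{lem:resid} give
\[
\sum_{|x|=s}\|\hp(x)-\p(x)\|\le\sqrt K\big(n\sqrt{L^7\lambda}+\lambda\big)\le L^5\sqrt\lambda=\eps_0 .
\]
In the original coordinates, this is the hypothesis for $s$, with $U_s$ the rotation of the last round.
\end{proof}

\paragraph{Running time.} Lemma~\ref{lem:rounds} bounds the number of rounds and the length of the list. It remains to check that the functions involved stay cheap to evaluate.

A candidate is specified by $\hp(\emp)$, $B$, the maps $\Lambda_{j,u}$ and $\Theta_{j,u}$, and the lower layers. It does not call the tests from which these matrices were fitted. Evaluating it on $x$ takes polynomially many matrix operations and the values of $F$ on flipped, contiguous, proper subwords of $x$. All recursive calls are thus to contiguous subwords of $x$ or $\bar x$. There are $O(n^2)$ of them, and we evaluate them once each in order of length. The same applies to $\omega$. Each test costs at most two evaluations of a stored candidate. The whole algorithm therefore runs in time $\poly(n,q,K,1/\eps,\log(1/\beta))$.

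\section{Proofs of the Main Results}

We use the coordinates of the last round, so that $U=I$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The induction hypothesis and \eqref{eq:embed} give $\sum_x|\widehat P(x)-P(x)|\le2\eps_0+\lambda\sqrt K\le3\eps_0$. Recall that $\|f^\star\|\le\sqrt K$. At a word with $\widehat P\ge P/2>0$,
\[
P\|f-f^\star\|\le2\|F_n-\widehat Pf^\star\|\le2\|F_n-\p\|+2\sqrt K|\widehat P-P| .
\]
At a word with $\widehat P<P/2$, we have $P\le2|\widehat P-P|$, so $P\|f-f^\star\|\le4\sqrt K|\widehat P-P|$. Summing, and using $\|f-f^\star\|\le2\sqrt K$, we get
\begin{equation}\label{eq:f}
\E\|f-f^\star\|\le\eta:=14\sqrt K\eps_0,\qquad\E\|f-f^\star\|^2\le28K\eps_0\le\eps .
\end{equation}
By Lemma~\ref{lem:rev}(a), the density of the positive pair relative to $P\otimes P$ is $\vb{f^\star(x),f^\star(x')}$. Completing the square gives, for every encoder $g$,
\[
\mathcal L(g)-\mathcal L(f^\star)=\E_{P\otimes P}\big(\vb{g(x),g(x')}-\vb{f^\star(x),f^\star(x')}\big)^2 .
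\]
So $f^\star$ is a global minimizer. For $g=f$, the right side is at most $4K\,\E\|f-f^\star\|^2\le112K^2\eps_0\le\eps$.
\end{proof}

\begin{lemma}[joining the two halves]\label{lem:join}
Let $(x,b,x')$ be random, with $x,x'\in[q]^n$ each of law $P$ and $b$ in a finite set $\mathcal B$. Suppose that $\Pr[x,b,x']=\p(x)^\top H_b\p(x')$ with $\|H_b\|\le1$. From $\poly(K,|\mathcal B|,1/\eta)$ samples we can compute matrices $\widehat H_b$ such that, both for $g=F_n$ and for $g=Pf$,
\[
\sum_{x,b,x'}\big|g(x)^\top\widehat H_b\,g(x')-\Pr[x,b,x']\big|=O\big(|\mathcal B|K\sqrt\eta\big).
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\E[f^\star f^{\star\top}]$ and $C_b=\E[f^\star(x)f^\star(x')^\top\mathbf 1_b]=\Sigma H_b\Sigma$. Form the empirical versions $\widehat\Sigma$ and $\widehat C_b$ with $f$ in place of $f^\star$. By \eqref{eq:f} and Hoeffding's inequality, their Frobenius errors are $O(\sqrt K\eta)$. Let $\widehat H_b$ minimize $\|\widehat\Sigma H\widehat\Sigma-\widehat C_b\|_F$ over $\|H\|\le1$, to within $\eta$. Since $H_b$ is feasible and $\|\Sigma\|,\|\widehat\Sigma\|\le K$, the difference $R=\widehat H_b-H_b$ satisfies $\|\Sigma R\Sigma\|_F=O(K^{3/2}\eta)$. Therefore
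\[
\Big(\sum_{x,x'}|\p(x)^\top R\,\p(x')|\Big)^2\le\E_{P\otimes P}\big(f^\star(x)^\top Rf^\star(x')\big)^2=\tr(\Sigma R\Sigma R^\top)\le2\sqrt k\,\|\Sigma R\Sigma\|_F=O(K^2\eta).
\]
Both choices of $g$ have $\sum_x\|g(x)-\p(x)\|\le\eta$. Replacing $\p$ by $g$ thus costs $O(\sqrt K\eta)$ for each $b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:down}]
For regression, $\E[Y\mid x^+]=\vb{\theta^\star,f^\star(x^+)}$ with $\theta^\star_h=\sqrt{w_h}\,\E[Y\mid h_0=h]$, and $\|\theta^\star\|\le1$. Use least squares over the unit ball. The loss is bounded and Lipschitz in $\theta$ with constants $O(K)$, so uniform convergence and \eqref{eq:f} give the claim.

For classification, apply Lemma~\ref{lem:join} to $(x^+,(x_0,Y),x^{++})$, with $H_{v,c}=D_v\,\diag(\Pr[Y=c\mid h_0=h])_h$. Predict the class $c$ that maximizes $f(x^+)^\top\widehat H_{x_0,c}f(x^{++})$. Multiplying all scores by $P(x^+)P(x^{++})$ does not change the prediction. The excess error of such a rule is at most the $\ell_1$ distance between the scores and the true joint probabilities, which is $O(qCK\sqrt\eta)$.
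\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
For each $j\le\ell$ we construct a function $\widehat P_j$ on $[q]^j$ within $\eps/\ell$ of $P$ in $\ell_1$. For $j\le2$ we use empirical frequencies. For $j\ge3$, let $n=\lfloor(j-1)/2\rfloor$, and write a word of length $j$ as $\bar x\,b\,x'$ with $|x|=|x'|=n$ and $|b|\in\{1,2\}$. Condition on the hidden state at the first symbol of $b$. This gives
\[
P(\bar x\,b\,x')=\p(x)^\top H_b\,\p(x'),\qquad H_v=D_v,\quad H_{vv'}=D_vA_{v'} .
\]
Train on windows of length $2n+1\le j$, and apply Lemma~\ref{lem:join} with $g=F_n$ and a small enough inverse polynomial $\eta$.

Now generate a word one symbol at a time. After a prefix $y$ of length $j-1$, choose $v$ with probability $\pi(v\mid y)$ proportional to $\max\{\widehat P_j(yv),0\}$, or uniformly if all these numbers vanish. Taking positive parts does not increase the $\ell_1$ error, and normalizing at most doubles it:
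\[
\sum_{|y|=j-1}P(y)\,\|\pi(\cdot\mid y)-P(\cdot\mid y)\|_1\le2\|\widehat P_j-P\|_1\le2\eps/\ell .
\]
Coupling the two processes step by step bounds their total variation distance by $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Form an HMM on $[k]\times\{+,-\}$ with stationary law $w_h/2$. Its sign never changes. It runs the given chain when the sign is $+$ and the time reversal when the sign is $-$, with the original emissions. We sample two conditionally independent futures of this model by tossing a fair coin and drawing a forward or a backward pair. Use them as $(x^+,x^{++})$.

Lemma~\ref{lem:any} holds for this model with $2K$ in place of $K$, and so does Lemma~\ref{lem:rev}. Part (a) holds by construction. Part (b) holds because a flip exchanges the two signs. For part (c), the entry of $G^\star(yv)$ at $(h,\pm)$ is $D_v(h)P_{(h,\mp)}(\bar y)$, so $\Lambda^\star_v$ only acquires a permutation of coordinates. The algorithm accesses the data only through positive pairs. Hence Theorem~\ref{thm:main} and the regression part of Corollary~\ref{cor:down} apply at each length $j\le n$.

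The sign is a function of the hidden state, and we know it for every sample because we tossed the coin. Regression, clipped to $[0,1]$, therefore estimates $\Pr[+\mid x]$ in mean square. The law of the original model is $2P(x)\Pr[+\mid x]$, where $P$ is the law of the doubled model. Substituting $\widehat P$ and the regression estimate approximates it in $\ell_1$ to any inverse polynomial accuracy. We conclude as in the last paragraph of the previous proof.
\end{proof}

\end{document}
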